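# A Short Proof of the Corrected Jacob–Oliveira Central Limit Theorem for Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob and Oliveira stated a central limit theorem for histograms of associated random measures, under a Lindeberg condition and conditions on the covariances inside blocks of the sample. We give a short proof which does not estimate the dependence between blocks. By association, every limit law is at least as spread out as the expected Gaussian law. Its variance is no larger, so the two coincide. The variance bound is automatic for covariance stationary samples. In general it is a separate hypothesis, used in the original proof but missing from the printed statement, and we show by an example that the statement is false without it. The regularity assumptions on the changes of partition are not needed.

**AMS Mathematics Subject Classifications (2020):** 62G20, 60F05, 60E15, 60G57.

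**Key words:** point process, association, histogram, convex order.

## 1. Introduction

Several estimation problems for point processes amount to estimating the Radon–Nikodym derivative of one mean measure with respect to another. Jacob and Oliveira studied histograms in this framework, for independent samples in [7] and for associated samples in [8]. The main result of the latter article, Theorem 4.2, is the joint asymptotic normality of the empirical masses of finitely many shrinking cells.

Its proof follows Newman [11]: the sample is cut into blocks, and the error made by treating them as independent is bounded through characteristic functions. The same scheme underlies the nonstationary theorems of Cox and Grimmett [4], Oliveira [13], and Sangaré and Lo [14]. In [8] it takes three approximations, which remove the incomplete block, decouple the cells and decouple the blocks. It also takes an inequality of Newman [12] for coefficients of both signs, and a truncation inequality of Utev [15]. We know of no other proof of that theorem.

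Here we keep the blocks but need none of these approximations or inequalities. A one-sided comparison with independent blocks, read directly from the definition of association, has no error term and is enough to identify the limit. The only central limit theorem we quote is Lindeberg's, for independent real variables.

The ingredients have earlier sources, although we prove them all. The comparison is due to Dhaene and Goovaerts [6] for two summands and to Denuit, Dhaene and Ribas [5] in general. The closest work in method is that of Boutsikas and Vaggelatou [2], who use variances to bound the distance between convex-ordered laws and apply this to dependent sums. We need only the case of equal variances. Nonnegative linear combinations were used under weak association by Burton, Dabrowski and Dehling [3], and our last step is the Gaussian case of the one-sided Cramér–Wold theorem in Janson [9]. What we add is the resulting proof of the histogram theorem and a correction of its statement.

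The correction is as follows. The printed hypotheses identify the limiting covariance only through blocks of fixed length. The proof in [8] also uses that the covariance of the whole sample has the same limit. This follows from those hypotheses for covariance stationary samples, but not in general, and the theorem as printed is false. We therefore state this requirement, in one-sided form, as condition (V). Nothing else is added, and several assumptions are dropped. Section 3 contains the proof, and Section 4 discusses (V) and gives the counterexample.

## 2. Preliminaries

Let $\mathbf S$ be a complete, separable, locally compact metric space, $B\subset\mathbf S$ a compact set and $\lambda$ a reference measure. Let $\xi,\eta$ be nonnegative random measures on $\mathbf S$, with means $\nu,\mu$ respectively, such that $\xi(B)$ and $\eta(B)$ are square integrable. The observations $(\xi_i,\eta_i)$, $i\geqslant1$, all have the law of $(\xi,\eta)$. They are *associated*: any two nondecreasing functions of finitely many of these measures have nonnegative covariance, whenever it exists. Real nondecreasing functions of the sample are then associated too. The letters $\zeta,\zeta'$ will stand for either $\xi$ or $\eta$.

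With $n$ observations we use a finite Borel partition of $B$ into cells of equal $\lambda$-measure $h_n>0$. Both $h_n$ and the largest diameter of a cell tend to zero. The partitions need not be nested. Fix distinct points $s_1,\dots,s_r\in B$ and let $I_{n,q}$ be the cell containing $s_q$.

For Borel sets $A,A'\subset B$, the covariance measure of the $j$th block of length $k$ is given by

$$
\theta_{j,k}^{\zeta,\zeta'}(A\times A')=\frac1k\sum_{l,l'=(j-1)k+1}^{jk}\operatorname{Cov}\big(\zeta_l(A),\zeta'_{l'}(A')\big).
$$

We make the following assumptions, for all $\zeta,\zeta'$ and $q$.

**(A1)** $nh_n\to\infty$.

**(A2)** There are densities $\gamma_{1,j,k}^{\zeta,\zeta'}$ on $B\times B$ and $\gamma_{2,j,k}^{\zeta,\zeta'}$ on $B$ such that

$$
\theta_{j,k}^{\zeta,\zeta'}(A\times A')=\int_{A\times A'}\gamma_{1,j,k}^{\zeta,\zeta'}\,\mathrm d(\lambda\otimes\lambda)+\int_{A\cap A'}\gamma_{2,j,k}^{\zeta,\zeta'}\,\mathrm d\lambda,
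$$

and $|\gamma_{1,j,k}^{\zeta,\zeta'}|\leqslant c_0$ for a constant $c_0$ independent of $j$ and $k$.

**(A3)** There are continuous functions $g_k^{\zeta,\zeta'}$ and $g^{\zeta,\zeta'}$ such that, uniformly on $B$,

$$
\lim_{m\to\infty}\frac1m\sum_{j=1}^m\gamma_{2,j,k}^{\zeta,\zeta'}=g_k^{\zeta,\zeta'}\quad\text{for each }k,
\qquad\lim_{k\to\infty}g_k^{\zeta,\zeta'}=g^{\zeta,\zeta'}.
$$

**(A4)** For every $C>0$,

$$
h_n^{-1}\,\mathbb E\big[\zeta(I_{n,q})^2;\ \zeta(I_{n,q})^2>Cnh_n\big]\longrightarrow0.
$$

In the numbering of [8], (A1) is (14), (A2) comes from (M) and (16), and (A3) is (17)–(18), with the diagonal of $B\times B$ identified with $B$. Assumption (A4) is the case $\zeta_1=\zeta_2$ of (19), for the shrinking cells to which it is applied there. The variance condition is

**(V)** $\displaystyle\limsup_{n\to\infty}\,h_n^{-1}\,\theta_{1,n}^{\zeta,\zeta'}(I_{n,q}\times I_{n,q})\leqslant g^{\zeta,\zeta'}(s_q)$ for all $\zeta,\zeta'$ and $q$.

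The proof rests on two elementary facts about the function $t\mapsto\mathbb E(U-t)^+$.

LEMMA 2.1 (see [5, 6]). *Let $Y_1,\dots,Y_p$ be centered associated random variables, and let $Y_1^*,\dots,Y_p^*$ be independent, with $Y_j^*$ distributed as $Y_j$. Then, for $m\leqslant p$ and $t\in\mathbb R$,*

$$
\mathbb E(Y_1+\dots+Y_p-t)^+\geqslant\mathbb E(Y_1^*+\dots+Y_m^*-t)^+.
$$

*Proof.* Take the two families independent of each other and put $T=Y_1+\dots+Y_{p-1}$. Since $(a+b-t)^+$ is the length of $\{x:\ a>x,\ b>t-x\}$, association gives

$$
\begin{aligned}
\mathbb E(T+Y_p-t)^+&=\int\mathbb P(T>x,\ Y_p>t-x)\,\mathrm dx\\
&\geqslant\int\mathbb P(T>x)\,\mathbb P(Y_p>t-x)\,\mathrm dx=\mathbb E(T+Y_p^*-t)^+.
\end{aligned}
$$

Conditioning on $Y_p^*$, we obtain the case $m=p$ by induction on $p$. By Jensen's inequality, deleting independent centered summands cannot increase the right-hand side. □

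LEMMA 2.2 (see [2]). *Let $U,V$ be centered, with $\mathbb EU^2\leqslant\mathbb EV^2<\infty$ and $\mathbb E(U-t)^+\geqslant\mathbb E(V-t)^+$ for every $t\in\mathbb R$. Then $U$ and $V$ have the same law.*

*Proof.* The function $\mathbb E(U-t)^+-(-t)^+$ equals $\mathbb E(U-t)^+$ for $t\geqslant0$ and $\mathbb E(t-U)^+$ for $t<0$, so its integral is $\frac12\mathbb EU^2$. The same holds for $V$, whence

$$
\int\big[\mathbb E(U-t)^+-\mathbb E(V-t)^+\big]\,\mathrm dt=\tfrac12(\mathbb EU^2-\mathbb EV^2)\leqslant0.
$$

The integrand is continuous and nonnegative, so it vanishes. Taking right derivatives gives $\mathbb P(U>t)=\mathbb P(V>t)$. □

## 3. Finite-Dimensional Distributions

Collect the masses of the $i$th observation in the vector

$$
X_{n,i}=\big(\eta_i(I_{n,1}),\dots,\eta_i(I_{n,r}),\xi_i(I_{n,1}),\dots,\xi_i(I_{n,r})\big),
$$

whose coordinates we index by the pairs $(\zeta,q)$. The vector studied in Theorem 4.2 of [8] is

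$$
S_n=\frac1{\sqrt{nh_n}}\sum_{i=1}^n(X_{n,i}-\mathbb EX_{n,i}).
$$

Let $\Gamma$ be the matrix whose entry at $(\zeta,q),(\zeta',q')$ is $g^{\zeta,\zeta'}(s_q)$ if $q=q'$, and zero otherwise. Define $\Gamma_k$ in the same way from $g_k^{\zeta,\zeta'}$, so that $\Gamma_k\to\Gamma$.

THEOREM 3.1. *Suppose the associated sample satisfies* (A1)–(A4) *and* (V). *Then $S_n$ converges in distribution to the centered Gaussian law with covariance matrix $\Gamma$.*

The first two steps of the proof translate the hypotheses into limits of variances and a Lindeberg condition. The third identifies the limit, and is the only one that uses association.

*Proof. Step 1: covariances.* For $k\leqslant n$, put $m=\lfloor n/k\rfloor$ and

$$
D_{n,j}=\frac1{\sqrt{nh_n}}\sum_{i=(j-1)k+1}^{jk}(X_{n,i}-\mathbb EX_{n,i}),\qquad j=1,\dots,m.
$$

By (A2), the entry of $\sum_j\operatorname{Cov}(D_{n,j})$ at $(\zeta,q),(\zeta',q')$ is within $c_0h_n$ of

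$$
\frac{mk}{n}\,\frac1{h_n}\int_{I_{n,q}\cap I_{n,q'}}\frac1m\sum_{j=1}^m\gamma_{2,j,k}^{\zeta,\zeta'}\,\mathrm d\lambda. \tag{1}
$$

The cells shrink to distinct points, so they are eventually disjoint for $q\neq q'$. For fixed $k$, (A3) therefore gives

$$
\sum_{j=1}^m\operatorname{Cov}(D_{n,j})\longrightarrow\Gamma_k. \tag{2}
$$

In particular $\Gamma_k$ and $\Gamma$ are covariance matrices. Taking $k=n$ in (1) shows that the entries of $\operatorname{Cov}(S_n)$ with $q\neq q'$ tend to zero. Those with $q=q'$ are the quantities in (V). Hence

$$
\limsup_{n\to\infty}\mathbb E(u\cdot S_n)^2\leqslant u^{\mathsf T}\Gamma u\qquad\text{for }u\in[0,\infty)^{2r}. \tag{3}
$$

*Step 2: independent blocks.* Fix $k$ and a nonzero $u\in[0,\infty)^{2r}$. Put $Y_{n,j}=u\cdot D_{n,j}$, $\sigma_k^2=u^{\mathsf T}\Gamma_ku$ and $K=k\|u\|_1$. Let $M_{n,j}$ be the largest of the masses $\zeta_i(I_{n,q})$ in the $j$th block. As masses are nonnegative,

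$$
-K\big(\mu(B)+\nu(B)\big)\leqslant\sqrt{nh_n}\,Y_{n,j}\leqslant KM_{n,j}.
$$

Let $\varepsilon>0$ and $C=\varepsilon^2/K^2$. For large $n$, the lower bound and (A1) exclude $Y_{n,j}<-\varepsilon$. Since $M_{n,j}$ is one of the masses of its block and $mk\leqslant n$,

$$
\begin{aligned}
\sum_{j=1}^m\mathbb E\big[Y_{n,j}^2;\ |Y_{n,j}|>\varepsilon\big]
&\leqslant\frac{K^2}{nh_n}\sum_{j=1}^m\mathbb E\big[M_{n,j}^2;\ M_{n,j}^2>Cnh_n\big]\\
&\leqslant\frac{K^2}{h_n}\sum_{\zeta,q}\mathbb E\big[\zeta(I_{n,q})^2;\ \zeta(I_{n,q})^2>Cnh_n\big].
\end{aligned}
$$

This tends to zero by (A4), while $\sum_j\operatorname{Var}Y_{n,j}\to\sigma_k^2$ by (2). These are the two hypotheses of Lindeberg's theorem for centered independent summands [1, Theorem 27.2]. Thus the sum $T_n^*$ of independent copies of $Y_{n,1},\dots,Y_{n,m}$ converges in distribution to $\sigma_kG$, where $G$ is standard normal. (If $\sigma_k=0$, this follows from Chebyshev's inequality.)

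*Step 3: the limit.* By (3), the sequence $S_n$ is bounded in $L^2$, hence tight. Let $W$ be its limit in distribution along a subsequence. It suffices to show that $W$ has law $N(0,\Gamma)$.

With $u$ as above, put $\sigma^2=u^{\mathsf T}\Gamma u$. By uniform integrability $u\cdot W$ is centered, and by (3) and Fatou's lemma $\mathbb E(u\cdot W)^2\leqslant\sigma^2$.

Now $u\cdot S_n$ is the sum of $Y_{n,1},\dots,Y_{n,m}$ and one incomplete, possibly empty, block. These are centered nondecreasing functions of the sample, so Lemma 2.1 gives

$$
\mathbb E(u\cdot S_n-t)^+\geqslant\mathbb E(T_n^*-t)^+.
$$

Both sequences are bounded in $L^2$, so we may pass to the limit along the subsequence. Letting then $k\to\infty$, we find

$$
\mathbb E(u\cdot W-t)^+\geqslant\mathbb E(\sigma G-t)^+,\qquad t\in\mathbb R.
$$

By Lemma 2.2, $u\cdot W$ has law $N(0,u^{\mathsf T}\Gamma u)$ for every $u\in[0,\infty)^{2r}$.

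In particular the coordinates of $W$ are Gaussian. By Hölder's inequality $\|W\|_1$ has all exponential moments, so $z\mapsto\mathbb Ee^{z\cdot W}$ is entire on $\mathbb C^{2r}$. It equals $\exp(z^{\mathsf T}\Gamma z/2)$ on $[0,\infty)^{2r}$, hence everywhere, by the identity theorem applied to one variable at a time. Taking $z$ purely imaginary shows that $W$ has law $N(0,\Gamma)$. □

The argument never compares two sample sizes. This is why it needs neither $h_{n+1}/h_n\to1$ nor increasing gaps between changes of partition, both of which are assumed in [8]. The mixed cases of their condition (19) are not used either.

Densities for $\mu$ and $\nu$ are needed only when we pass to the histogram estimator

$$
f_n(s_q)=\frac{\overline\eta_n(I_{n,q})}{\overline\xi_n(I_{n,q})}.
$$

Here bars denote sample means, and the ratio is zero if its denominator vanishes.

THEOREM 3.2. *In addition to the assumptions of Theorem 3.1, suppose that $\mu,\nu$ have $\lambda$-densities $f_\mu,f_\nu$, continuous on $B$, with $f_\nu(s_q)>0$ for each $q$. Put $\rho_{n,q}=\mu(I_{n,q})/\nu(I_{n,q})$ and $\rho_q=f_\mu(s_q)/f_\nu(s_q)$. Then the vector $\sqrt{nh_n}\,(f_n(s_q)-\rho_{n,q})_{q\leqslant r}$ converges in distribution to a centered Gaussian vector with independent coordinates, of variances*

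$$
\frac{g^{\eta,\eta}(s_q)-2\rho_q\,g^{\xi,\eta}(s_q)+\rho_q^2\,g^{\xi,\xi}(s_q)}{f_\nu(s_q)^2}. \tag{4}
$$

*Proof.* We have $\rho_{n,q}\to\rho_q$ and, in probability,

$$
\frac{\overline\xi_n(I_{n,q})}{h_n}=\frac{\nu(I_{n,q})}{h_n}+\frac{S_n^{(\xi,q)}}{\sqrt{nh_n}}\longrightarrow f_\nu(s_q)>0.
$$

Whenever $\overline\xi_n(I_{n,q})>0$,

$$
\sqrt{nh_n}\,\big(f_n(s_q)-\rho_{n,q}\big)=\frac{S_n^{(\eta,q)}-\rho_{n,q}S_n^{(\xi,q)}}{\overline\xi_n(I_{n,q})/h_n}.
$$

Theorem 3.1 and Slutsky's lemma give the result. □

Formula (4) corrects the variance printed in Theorem 4.7 of [8]. For instance, take independent unit Poisson processes $\xi_i$ and $\eta_i=2\xi_i$. The estimator then equals $2$ with probability tending to one. Formula (4) gives $0$, whereas the printed expression gives $33/4$.

## 4. The Variance Condition

The proof of Lemma 4.3 in [8] asserts, as a consequence of their condition (18), a limit which in our notation reads

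$$
\frac1{h_n}\int_{I_{n,q}}\gamma_{2,1,n}^{\zeta,\zeta'}\,\mathrm d\lambda\longrightarrow g^{\zeta,\zeta'}(s_q). \tag{5}
$$

It is used again in their Lemma 4.5. The next result shows that (V) asks for exactly this, so Theorem 3.1 covers every sample to which the original argument applies.

PROPOSITION 4.1. *For an associated sample satisfying* (A2) *and* (A3), *condition* (V), *relation* (5) *for all $\zeta,\zeta',q$, and the convergence $\operatorname{Cov}(S_n)\to\Gamma$ are equivalent. They hold if the sample is covariance stationary, that is, if the measures $\operatorname{Cov}(\zeta_l,\zeta'_{l'})$ depend on $l,l'$ only through $l-l'$.*

*Proof.* By (1) with $k=n$, relation (5) is equivalent to $\operatorname{Cov}(S_n)\to\Gamma$, and this implies (V). Conversely, association gives $\operatorname{Cov}(S_n)\geqslant\sum_j\operatorname{Cov}(D_{n,j})$ entrywise. By (2), letting $n$ and then $k$ tend to infinity, $\liminf\operatorname{Cov}(S_n)\geqslant\Gamma$ entrywise. Together with (V), this yields (5).

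In the stationary case $\theta_{j,k}^{\zeta,\zeta'}$ does not depend on $j$. Hence $\gamma_{2,1,n}^{\zeta,\zeta'}$ may be taken equal to $g_n^{\zeta,\zeta'}$, and (5) follows from (A3). □

Without stationarity, blocks of fixed length cannot detect dependence at distances which tend to infinity.

PROPOSITION 4.2. *There is an associated sample satisfying* (A1)–(A4), *and all the printed hypotheses of Theorem 4.2 of* [8], *for which $S_n$ does not converge in distribution to $N(0,\Gamma)$.*

*Proof.* Let $\mathbf S=B=[0,1]$, let $\lambda$ be Lebesgue measure, and use $\lfloor\sqrt n\rfloor$ equal intervals. Then $nh_n\to\infty$ and $h_{n+1}/h_n\to1$. The partition changes at the squares, whose gaps increase.

Let $P_1,P_2,\dots$ be independent Poisson processes of intensity $\lambda$. For $a=1,2,\dots$ in turn, list the next $a$ of them twice, and let $\xi_i=\eta_i$ be the $i$th term of the resulting sequence:

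$$
P_1,\,P_1,\quad P_2,P_3,\,P_2,P_3,\quad P_4,P_5,P_6,\,P_4,P_5,P_6,\quad\dots
$$

Square integrable nondecreasing functions of a Poisson process are nonnegatively correlated [10, Theorem 20.4]. Finitely many $P_i$ form a single Poisson process on a disjoint union of intervals, so the sample is associated. Its mean measures are $\mu=\nu=\lambda$.

The decomposition in (A2) holds with $\gamma_{1,j,k}=0$ and with $\gamma_{2,j,k}$ a constant in $[1,2]$. In the $a$th group, the two occurrences of a process are $a$ places apart. For fixed $k$, only finitely many blocks therefore contain a repetition, and $\gamma_{2,j,k}=1$ for large $j$. So (A3) holds with $g_k=g=1$.

Next, for any Borel set $I\subset B$,

$$
\frac1{h_n}\mathbb E\big[P_1(I)^2;\ P_1(I)^2>Cnh_n\big]\leqslant\frac{\mathbb E[P_1(B)^6]}{C^2n^2h_n^3}\longrightarrow0.
$$

The bound does not depend on $I$, so it gives (A4) and the whole of condition (19) of [8].

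The diagonal entries of $\Gamma$ equal $1$. However, all but $O(\sqrt n)$ of the first $n$ observations occur in identical pairs. Thus

$$
\sum_{i=1}^n\xi_i(I_{n,1})=2N_n+N_n',
$$

where $N_n$ and $N_n'$ are Poisson variables with $\mathbb EN_n\sim nh_n/2$ and $\mathbb EN_n'=O(\sqrt n\,h_n)$. After centering and division by $\sqrt{nh_n}$, the second term tends to zero in $L^2$ and the first converges in distribution to $N(0,2)$. So $S_n^{(\xi,1)}$ converges to $N(0,2)$ and not to $N(0,1)$. □
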